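# What Is There to Learn? WMMSE and Its Neural Approximation in Large Rayleigh Interference Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural networks for power control are often trained to imitate the WMMSE algorithm, started at full power on an interference channel with i.i.d. Rayleigh fading. The approximation theory behind this practice is a worst-case theory, and it does not describe the labels that such an experiment produces. In this work, we ask what function the network is being taught when the number of users $K$ is large.

We show that during its first $(0.612\ldots+o(1))\log^2K$ iterations, WMMSE almost ignores the cross channels. After $T$ iterations, each power is close to an explicit function of the user's own direct gain, and the sum rate follows the law $1.277\ldots\sqrt T$ at every fixed noise level. This yields a sharp threshold, in terms of $T$ and the accuracy, at which the number of weights needed to imitate WMMSE jumps from at most $K^{1+o(1)}$ to at least $(1-o(1))K^2$. We also prove that, by the end of this phase, WMMSE attains at least $5/6-o(1)$ of the globally optimal sum rate with high probability.

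## I. Introduction

Sum-rate maximization by power control is NP-hard [3], and the WMMSE algorithm [2] is a standard way of finding a stationary point. Sun *et al.* [1] proposed to replace it by a neural network trained on its outputs. They proved that $T$ iterations can be reproduced to accuracy $\epsilon$, uniformly over a set of admissible channels, with about $T^2K^2+TK^2\log(1/\epsilon)$ units, up to a logarithmic factor. Their first experiment draws i.i.d. Rayleigh channels and starts WMMSE at full power. WMMSE has remained a reference for later learning-based methods [4], [5].

Existing theory says little about the labels in this experiment. Convergence results for WMMSE concern stationarity: limit points are stationary [2], and in the multiuser MISO setting an $\epsilon$-stationary point is reached in $O(1/\epsilon^2)$ iterations [6]. They identify neither the iterates nor their sum rate. For large Rayleigh networks, the closest work is that of Ebrahimi, Maddah-Ali and Khandani [7]. They showed that the best on-off allocation has a sum rate that scales like $\log K$, and that thresholding the direct gains achieves it; see [8] for other fading laws. These results do not treat WMMSE. Nor do they bound the optimum over continuous powers, which in the worst case exceeds the on-off optimum by a factor of order $\sqrt K$ [9].

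This leaves three questions. What does WMMSE compute on a typical large channel? How large must a network be to imitate it there? How good is the allocation being imitated?

**Contributions.** First, we derive a scalar recursion that tracks every WMMSE power for order $\log^2K$ iterations, and we solve it asymptotically (Lemma 2 and Theorem 1). Second, over this range, we determine up to a polylogarithmic factor the accuracy at which a network must stop relying on the $K$ direct channels and read almost all $K^2$ channels (Theorem 2). Third, we bound the global optimum by $(6/5+o(1))\log K$ (Theorem 3). It follows that $\Theta(\log^2K)$ iterations are necessary and sufficient for WMMSE to reach a constant fraction of the optimum.

**Notation.** Logarithms are natural, $L=\log K$, and $x_+=\max\{x,0\}$. The variable $X$ is exponential with mean one, and $\circ$ is the entrywise product. We take $K$ sufficiently large, and constants in $O(\cdot)$ depend only on the noise power. "With high probability" (w.h.p.) refers to $K\to\infty$. Networks are feedforward, may have skip connections, and use ReLUs or binary (threshold) units.

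## II. Preliminaries

### A. System Model

There are $K$ single-antenna links. The gains $g_{kj}=|h_{kj}|^2$, from transmitter $j$ to receiver $k$, are independent copies of $X$. We write $d_k=g_{kk}$ for the direct gains. The peak power is normalized to one, and the noise power $\sigma^2>0$ is fixed. For $p\in[0,1]^K$, let

$$I_k=\sigma^2+\sum_{j\ne k}g_{kj}p_j,\qquad \mathrm{sinr}_k=\frac{d_kp_k}{I_k},\qquad R(p)=\sum_{k}\log(1+\mathrm{sinr}_k),$$

and let $R^*=\max_pR(p)$. This is the Gaussian interference channel model of [1], with equal user weights.

### B. The WMMSE Algorithm

At the powers $p$, WMMSE uses the receive coefficients $\sqrt{d_kp_k}/(I_k+d_kp_k)$ and the MSE weights $1+\mathrm{sinr}_k$. Eliminating them, as in the appendix of [1], gives

$$p_k^0=1,\qquad p_k^{t+1}=\min\Big\{1,\;p_k^t\Big(\frac{d_k}{r_k(p^t)}\Big)^2\Big\},\tag{1}$$

where

$$r_k(p)=I_k\sum_{j=1}^Kb_jg_{jk},\qquad b_j=\frac{d_jp_j}{I_j(I_j+d_jp_j)}.$$

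We call $r_k$ the *threshold* of user $k$. The sequence $R(p^t)$ is nondecreasing [2].

## III. The Function to Be Learned

We first introduce the recursion, then show that WMMSE follows it, and finally deduce the size of the network. All proofs are in the Appendix.

### A. A Scalar Recursion

**Example.** At full power, the law of large numbers gives $I_k\approx K$ and $b_j\approx d_j/K^2$. Hence $r_k\approx1$ and $p^1_k\approx\min\{1,d_k\}^2$. If the cross gains average out in the same way at later steps, all thresholds will be close to the power-weighted mean gain

$$m(p)=\frac{\sum_kd_kp_k}{\sum_kp_k}.$$

This suggests the following definition. ∎

**Definition 1.** For a finite, possibly empty, list $a=(a_s)$ of positive numbers, let

$$f(x;a)=\prod_s\min\{1,x/a_s\}^2,\qquad \Phi(a)=\frac{\mathbb E[Xf(X;a)]}{\mathbb E f(X;a)}.$$

Define $\rho_t=\Phi(\rho_0,\dots,\rho_{t-1})$ and $f_t=f(\,\cdot\,;\rho_0,\dots,\rho_{t-1})$ for $t\ge0$.

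Thus $\rho_0=1$ and $\rho_1=(3e-7)/(e-2)\approx1.61$. The recursion involves neither $K$ nor $\sigma^2$. Our first lemma shows that it does not amplify errors. It uses the familiar combination of monotonicity and subhomogeneity [10], [11], applied here to the history of thresholds.

**Lemma 1.** *(a) $\Phi(a)$ does not decrease when an entry is increased or added. (b) For lists of equal length, $|\log(\Phi(a)/\Phi(a'))|\le\max_s|\log(a_s/a'_s)|$.*

**Lemma 2 (square-root law).** *For all $t\ge0$,*

$$\mathbb Ef_t(X)\le4e^{-\rho_t},\qquad \frac1{16\rho_t}\le\rho_{t+1}-\rho_t\le1.\tag{2}$$

*Moreover, $\rho_t/\sqrt t\to\kappa$, where $\kappa=1.277\ldots$ is the unique positive solution of*

$$\int_0^\infty y\,e^{\,y-2y^2/\kappa^2}\,dy=1.$$

**Remark 1.** The square root is caused by the peak-power constraint. Without the minimum in Definition 1, we would have $f_t(x)\propto x^{2t}$ and $\rho_t=2t+1$. The number $\kappa/2=0.6388\ldots$ is known from optimal stopping [12].

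### B. Approximation of WMMSE by the Recursion

Define

$$n_T=Ke^{-\rho_T},\qquad T_K=\max\{T:\ n_T\ge L^{100}\}.$$

Here $n_T$ is the expected number of users whose direct gain exceeds $\rho_T$. By (2), $\rho_t^2\ge1+t/8$. Lemma 2 therefore gives

$$\rho_{T_K}=L-O(\log L),\qquad T_K\le8L^2,\qquad T_K=(\kappa^{-2}+o(1))L^2,\tag{3}$$

where $\kappa^{-2}=0.612\ldots$

There are two obstacles to making the example rigorous. The iterates depend on the cross gains that we wish to average. Also, losing a constant factor per iteration would end the argument after $O(L)$ iterations. We proceed as follows: **S1)** average the cross gains uniformly over all vectors dominated by the predicted powers; **S2)** deduce that all users have nearly the same threshold; **S3)** control this common threshold by Lemma 1.

Fix $T\le T_K$, and put $n=n_T$ and $\eta=L^7/\sqrt n\le L^{-43}$. Let $Z_{kj}=g_{kj}-1$ for $j\neq k$, and let $Z_{kk}=0$. Define

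$$W_t=\sum_kf_t(d_k),\qquad w_k^t=\frac{f_t(d_k)}{W_t},\qquad \|x\|_{(t)}=\sum_kw^t_k|x_k|.$$

**Lemma 3.** *With probability $1-O(L^{-3})$, the following hold for all $t,u\le T$.*

- *(a) All gains are at most $3L$, and $W_t\ge n/2$.*
- *(b) For every continuous, nonnegative, nondecreasing $\varphi$ that is affine on $[\rho_T,\infty)$, we have $|\sum_k\varphi(d_k)-K\mathbb E\varphi(X)|\le\eta K\mathbb E\varphi(X)$.*
- *(c) $\|Zw^t\|_\infty\le\eta$ and $\|Z^{\top}(d\circ w^t)\|_\infty\le\eta$.*
- *(d) $\|Zx\|_{(u)}\le\eta$ and $\|Z^\top x\|_{(u)}\le\eta$ for every $x$ with $|x_j|\le w_j^t$ for all $j$.*

**Lemma 4.** *Assume (a)–(d). Let $t\le T$, and let $p$ satisfy $|\log(p_k/f_t(d_k))|\le L^{-4}$ for all $k$. Put $q=p/\sum_kp_k$, $D=\|q-w^t\|_1$ and $e_k=\log(r_k(p)/m(p))$. Then*

$$\max_{u\le T}\|e\|_{(u)}=O(L\eta),\qquad \|e\|_\infty=O(L^2(D+\eta)),\qquad R(p)=m(p)+O(L\eta).$$

The first bound does not involve the accumulated error $D$. This is what allows it to be used for order $L^2$ steps.

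**Theorem 1.** *With probability $1-O(1/L)$, simultaneously for all $T\le T_K$,*

$$\max_k\Big|\log\frac{p_k^T}{f_T(d_k)}\Big|\le\frac{L^{23}}{\sqrt{n_T}},\qquad |R(p^T)-\rho_T|\le\frac{L^{23}}{\sqrt{n_T}}.$$

*In particular, if $T\to\infty$ and $T\le T_K$, then $R(p^T)=(\kappa+o(1))\sqrt T$ w.h.p.*

**Remark 2.** The labels in [1] are computed with a fixed cap on the number of iterations, so Theorem 1 covers them as $K\to\infty$. The theorem is asymptotic, and we have not optimized the powers of $L$. It gives no numerical guarantee for the sizes $K\le30$ simulated there.

### C. Size of the Network

We say that a network with inputs $\{|h_{kj}|\}$ *succeeds* if $\max_k|p_k^T-\mathrm{NET}_k|\le\epsilon$. This is the error criterion of [1], evaluated on a random channel.

**Theorem 2.** *Let $1\le T\le T_K$ and $0<\epsilon\le1/2$, both possibly depending on $K$.*

*(a) If $\epsilon\ge2L^{23}/\sqrt{n_T}$, some network that reads only the direct channels succeeds w.h.p. It can be chosen to have one hidden layer of $K\lceil2/\epsilon\rceil$ binary units, or to be a ReLU network with $O(KT\log(T/\epsilon))=O(KL^3)$ weights.*

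*(b) Fix $\gamma\in(0,1)$. If $\epsilon\le10^{-5}\gamma^{3/2}/\sqrt{n_T}$, every measurable function that ignores a fixed set of at least $\gamma K^2$ cross channels succeeds with probability $o(1)$.*

An input with no outgoing weight is ignored. Also, $T/T_K\to\tau$ implies $n_T=K^{1-\sqrt\tau+o(1)}$. We obtain the following threshold.

**Corollary 1.** *Let $1\le T\le T_K$, $T/T_K\to\tau\in[0,1]$, and $\epsilon=K^{-\beta}$ with $\beta>0$.*

- *If $2\beta+\sqrt\tau<1$, then $O(K\log^3K)$ weights suffice for success w.h.p.*
- *If $2\beta+\sqrt\tau>1$, then $(1-o(1))K^2$ nonzero weights are necessary, whatever the depth and the activation functions.*

**Remark 3.** At fixed accuracy, one hidden layer of $O(K)$ units suffices for each $T\le T_K$. The uniform construction of [1] uses order $T^2K^2$ units and order $T^2$ layers, up to a logarithmic factor.

## IV. Sum-Rate Performance

We now compare WMMSE with the global optimum. As in [7], we use a union bound over sets of users. To handle continuous powers, we give each user the weight $\lambda(\mathrm{sinr}_k)$, where $\lambda(x)=x/(1+x)$. We then pair the cross channels $(k,j)$ and $(j,k)$, so that the power ratios cancel. What remains is a scalar inequality.

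**Lemma 5.** *For $0<y\le x$,*

$$\lambda(y)\log(1+x)+\lambda(x)\log(1+y)\le\frac{12}5\,\lambda(y)\log\Big(1+x\sqrt{\frac{1+y}{1+x}}\Big).$$

**Theorem 3.** *With probability $1-O(1/L)$, we have $R^*\le\frac65L+O(\log L)$.*

Since $R(p^t)$ is nondecreasing and $R^*\ge R(p^{T_K})$, Theorems 1 and 3 and equation (3) give the following.

**Corollary 2.** *W.h.p., for all $T\ge T_K$,*

$$R(p^T)\ge\log K-O(\log\log K)\ge\big(\tfrac56-o(1)\big)R^*.$$

*The same holds at every limit point of WMMSE. If instead $T/T_K\to\tau<1$, then $R(p^T)\le(\sqrt\tau+o(1))R^*$ w.h.p.*

## V. Perspectives and Future Work

On a large Rayleigh channel, WMMSE spends about $0.61\log^2K$ iterations raising a soft threshold on the direct gains. This alone brings it within a factor $6/5+o(1)$ of the optimum. Imitating these iterations at fixed accuracy is therefore no evidence that a network has learned to use the cross channels. Three questions remain open.

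1. What do the iterates look like for $T>T_K$? There we control the sum rate, but we do not determine the powers or the network size.
2. What is the limit of $R^*/\log K$? We do not claim that $6/5$ is sharp.
3. What replaces the recursion in the multi-cell model of [1], where the gains depend on geometry?

## Appendix: Proofs

### Proof of Lemma 1

Multiplying a density by a positive nondecreasing function and renormalizing cannot decrease its mean. Adding an entry $a$ multiplies $f(x;\cdot)e^{-x}$ by $\min\{1,x/a\}^2$. Raising an entry from $a$ to $a'$ multiplies it by $\min\{1,\max\{a,x\}/a'\}^2$. Both factors are nondecreasing, which proves (a).

For $c\ge1$, the substitution $x=cy$ shows that $\Phi(ca)/c$ is the mean of the density proportional to $f(y;a)e^{-cy}$. By the same principle, this mean is at most $\Phi(a)$. Hence $a'\le ca$ implies $\Phi(a')\le c\Phi(a)$, which gives (b). ∎

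### Proof of Lemma 2

By Lemma 1, $\rho_t$ is nondecreasing, so $f_t=f_{t+1}=1$ on $[\rho_t,\infty)$. Let $Y=(\rho_t-X)_+$, and evaluate all functions at $X$. The identity $\mathbb E[(X-\rho_t)f_t]=0$ gives $\mathbb E[Yf_t]=e^{-\rho_t}$. Therefore

$$e^{-\rho_t}\le\mathbb Ef_{t+1}\le\mathbb Ef_t\le\mathbb E[Yf_t]+\mathbb P(X>\rho_t-1)\le4e^{-\rho_t}.$$

The same identity gives

$$(\rho_{t+1}-\rho_t)\,\mathbb Ef_{t+1}=\mathbb E[(X-\rho_t)(f_{t+1}-f_t)]=\mathbb E[Yf_t\,(1-X^2/\rho_t^2)].$$

The right side is at most $e^{-\rho_t}$. It is at least $\mathbb E[Y^2f_t]/\rho_t\ge e^{-\rho_t}/(4\rho_t)$, by the Cauchy–Schwarz inequality. This proves (2).

For the limit, we compare $\rho_t$ with $Q_t=c\sqrt t$. Let $\psi_t(y)=f(Q_t-y;Q_1,\dots,Q_{t-1})$ for $y<Q_t$, and let $\psi_t(y)=0$ otherwise. Then

$$Q_t-\Phi(Q_1,\dots,Q_{t-1})=\frac{\int_{\mathbb R}ye^y\psi_t(y)\,dy}{\int_{\mathbb R}e^y\psi_t(y)\,dy}.$$

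For $y\le0$ we have $\psi_t(y)=1$. For $0<y<Q_t$, put $v=(Q_t-y)^2/c^2$, so that

$$-\log\psi_t(y)=\sum_{v<s<t}\log(s/v).$$

For fixed $y$, we have $t-v\sim2y\sqrt t/c$, and the sum tends to $2y^2/c^2$. Also $\log(s/v)\ge(s-v)/t$ and $t-v\ge y\sqrt t/c$. The sum is therefore at least

$$\frac{(t-1-v)_+^2}{2t}\ge\frac{(y/c-1)_+^2}{2}.$$

By dominated convergence, the numerator tends to $\int_0^\infty ye^{y-2y^2/c^2}dy-1$. This limit increases continuously and strictly from $-1$ to $\infty$ with $c$, and it vanishes at $\kappa$.

Let $c>\kappa$. Then $\Phi(Q_1,\dots,Q_{t-1})\le Q_t$ for all $t\ge t_0$, for some $t_0\ge1$. By induction and Lemma 1(a),

$$\rho_t\le\Phi(Q_{t_0},\dots,Q_{t_0+t-1})\le\Phi(Q_1,\dots,Q_{t_0+t-1})\le Q_{t_0+t}.$$

Let $c<\kappa$. Then $\Phi(Q_1,\dots,Q_{t-1})\ge Q_t$ for all $t\ge t_0$, for some $t_0$. By (2), we can choose $t_1$ with $\rho_{t_1}\ge Q_{t_0}$. The inequality $\rho_{t_1+t}\ge Q_t$ is then immediate for $t\le t_0$. For larger $t$ it follows by induction from

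$$\rho_{t_1+t}\ge\Phi(\rho_{t_1+1},\dots,\rho_{t_1+t-1})\ge\Phi(Q_1,\dots,Q_{t-1}).$$

Letting $c\to\kappa$ from both sides completes the proof. ∎

### Proof of Lemma 3

Some gain exceeds $3L$ with probability at most $1/K$.

Let $N(x)=\#\{k:d_k>x\}$. By memorylessness, $e^xN(x)/K$ is a martingale in $x$. It has mean one, and its variance at $\rho_T$ is at most $1/n$. The sum $\sum_k(d_k-\rho_T)_+$ has mean $n$ and variance at most $2n$. By Doob's and Chebyshev's inequalities, except with probability $3/(n\eta^2)$, the estimate in (b) holds for $(\,\cdot-\rho_T)_+$ and for all indicators $1_{(x,\infty)}$ with $0\le x\le\rho_T$. Every $\varphi$ in (b) is a nonnegative mixture of these functions, so (b) follows. Moreover, $W_t\ge N(\rho_T)\ge n/2$.

Now condition only on direct gains with these properties and with $\max_kd_k\le3L$. The off-diagonal entries of $Z$ are still independent centered exponentials, and $\|w^t\|_2^2\le\|w^t\|_\infty\le2/n$. The coefficient vectors in (c) have Euclidean norm $O(L/\sqrt n)$. By Bernstein's inequality, each coordinate in (c) exceeds $\eta$ in absolute value with probability $e^{-\Omega(L^6)}$. A union bound gives (c).

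For (d), let $\varepsilon_k$ be independent random signs, and take suprema over $|x_j|\le w^t_j$. For fixed $x$, we have $\mathbb E|(Zx)_k|\le\|w^t\|_2$. We symmetrize over the independent rows of $Z$ and use the contraction inequality [13], namely $\mathbb E\sup_y\sum_k\varepsilon_k|y_k|\le\mathbb E\sup_y\sum_k\varepsilon_ky_k$ for $y$ in any bounded set. This gives

$$\begin{aligned}\mathbb E\sup_x\|Zx\|_{(u)}&\le\|w^t\|_2+2\,\mathbb E\sup_x\sum_k\varepsilon_kw^u_k(Zx)_k\\&=\|w^t\|_2+2\sum_jw_j^t\,\mathbb E\Big|\sum_k\varepsilon_kw_k^uZ_{kj}\Big|\\&\le\|w^t\|_2+2\|w^u\|_2\le5/\sqrt n.\end{aligned}$$

The same holds for $Z^\top$. Markov's inequality and a union bound over the $O(L^4)$ pairs $(t,u)$ give failure probability $O(L^{-3})$. ∎

### Proof of Lemma 4

Write $w=w^t$, $P=\sum_kp_k$ and $m=m(p)$. The hypothesis and Lemma 3(a),(b) give $P\ge n/3$, $q_k\le2w_k\le4/n$, $D=O(L^{-4})$ and $m=(1+o(1))\rho_t\ge1/2$. Define

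$$\alpha_k=I_k/P-1=(Zq)_k+\sigma^2/P-q_k.\tag{4}$$

By (d), $\|\alpha\|_{(u)}=O(\eta)$. By (a) and (c), $\|\alpha\|_\infty=O(LD+\eta)=o(1)$. The two quantities

$$Pb_j=\frac{d_jq_j}{(1+\alpha_j)(1+\alpha_j+d_jq_j)},\qquad\log(1+\mathrm{sinr}_j)=\log\Big(1+\frac{d_jq_j}{1+\alpha_j}\Big)$$

are therefore both of the form

$$d_jq_j\big(1+O(|\alpha_j|+L/n)\big).\tag{5}$$

We have $\sum_jd_jq_j(|\alpha_j|+L/n)=O(L\eta)$. Hence both $R(p)$ and $M:=P\sum_jb_j$ equal $m+O(L\eta)$.

Let $q'=Pb/M$. By (5), $q'_j=O(L)w_j$ and $\|q'-d\circ w/M\|_1=O(L(D+\eta))$. Define

$$\alpha'_k=\sum_jq'_jg_{jk}-1=(Z^\top q')_k+(d_k-1)q'_k.\tag{6}$$

The last term is $O(L^2/n)$. By (d), $\|\alpha'\|_{(u)}=O(L\eta)$. By (a) and (c), $\|\alpha'\|_\infty=O(L^2(D+\eta))=o(1)$. The bounds on $e$ follow by taking logarithms in the identity

$$r_k(p)=M(1+\alpha_k)(1+\alpha'_k).\tag{7}$$

This completes the proof. ∎

### Proof of Theorem 1

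Fix $T\le T_K$ and assume the conclusions of Lemma 3. Write $m_s=m(p^s)$, $r_k^s=r_k(p^s)$ and $e_k^s=\log(r_k^s/m_s)$. We prove by induction that, for $s\le T$,

$$|\log(m_s/\rho_s)|\le(s+1)L^6\eta,\qquad\max_{u\le T}\|e^s\|_{(u)}\le L^2\eta,\qquad\|e^s\|_\infty\le L^{13}\eta.\tag{8}$$

Let $0\le t\le T$, and suppose that (8) holds for all $s<t$. Since $T\le8L^2$,

$$|\log(r_k^s/\rho_s)|=O(L^{13}\eta)=O(L^{-30}),\qquad s<t.\tag{9}$$

By (2), $\rho_{s+1}/\rho_s\ge1+1/(16L^2)$. Hence $r_k^0<\dots<r_k^{t-1}$, and $m_s<\rho_T$ for $s<t$.

With increasing thresholds, (1) keeps a user at full power until its threshold exceeds $d_k$, and clipping is inactive afterwards. Thus

$$p_k^t=f(d_k;r_k^0,\dots,r_k^{t-1}).\tag{10}$$

We compare this with $\hat p_k=f(d_k;m_0,\dots,m_{t-1})$. In general,

$$|\log f(x;a)-\log f(x;a')|\le2\sum_s|\log(a_s/a'_s)|.$$

Therefore (8) gives

$$\Big|\log\frac{\hat p_k}{f_t(d_k)}\Big|=O(L^{10}\eta),\qquad\Big|\log\frac{p_k^t}{\hat p_k}\Big|\le2\sum_{s<t}|e_k^s|=O(L^{15}\eta).\tag{11}$$

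Both bounds are $o(1)$. The middle inequality in (8) now gives the sharper averaged estimate

$$\|p^t-\hat p\|_1=O(W_t)\sum_{s<t}\|e^s\|_{(t)}=O(L^4\eta)\,W_t.\tag{12}$$

Apply Lemma 3(b) to $f(x;m_0,\dots,m_{t-1})$ and to its product with $x$. We get

$$m(\hat p)=(1+O(\eta))\,\Phi(m_0,\dots,m_{t-1})\ge1/2.$$

By (12) and $d_k\le3L$, we have $m_t=(1+O(L^5\eta))\,m(\hat p)$. Lemma 1(b) then yields

$$|\log(m_t/\rho_t)|\le tL^6\eta+O(L^5\eta)\le(t+1)L^6\eta.$$

By (11), Lemma 4 applies to $p^t$. By (12) and the first part of (11), $D=O(L^{10}\eta)$. Hence $\|e^t\|_{(u)}=O(L\eta)$ and $\|e^t\|_\infty=O(L^{12}\eta)$. No implied constant depends on $t$, so (8) holds at $s=t$.

At $t=T$, (11) bounds the error in the log-powers by $O(L^{15}\eta)$. Lemma 4 and (8) give $|R(p^T)-\rho_T|=O(L^9\eta)$. Both are at most $L^{16}\eta=L^{23}/\sqrt n$. A union bound over the $O(L^2)$ values of $T$ finishes the proof. ∎

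### Proof of Theorem 2

**(a)** Both $p_k^T$ and $f_T(d_k)$ lie in $(0,1]$, so Theorem 1 gives $\max_k|p_k^T-f_T(d_k)|\le\epsilon/2$ w.h.p. It remains to approximate $f_T(d_k)$ within $\epsilon/2$.

With $N=\lceil2/\epsilon\rceil$, the sum $N^{-1}\sum_{i=1}^N1\{f_T(d_k)\ge i/N\}$ does so. Each term is a threshold on $|h_{kk}|$, because $f_T$ is nondecreasing.

Alternatively, write

$$f_T(d_k)=\prod_{s<T}\min\{1,|h_{kk}|/\sqrt{\rho_s}\}^4.$$

This is a product of $4T$ numbers in $[0,1]$, each computed by one ReLU. A ReLU network with $O(\log(1/\delta))$ weights multiplies two such numbers to accuracy $\delta$ [14, Prop. 3]. Take $\delta=\epsilon/(8T)$ and clip each partial product to $[0,1]$. The errors add up to at most $\epsilon/2$.

**(b)** We examine users who leave full power in the last iteration. Put $n=n_T$, $\zeta=L^{23}/\sqrt n$ and $\rho_{-1}=0$. Let $A=\{k:d_k>\rho_T\}$, and let $B$ consist of the users with $d_k$ in the middle third of $[\rho_{T-2},\rho_{T-1}]$. These sets are disjoint. We have $\mathbb E|A|=n$, and (2) gives $\mathbb E|B|\ge n/(48L)$.

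*Step 1: many relevant channels are ignored.* Let $U$ be the set of ignored pairs, and let $Y=|U\cap(B\times A)|$. Then $\mathbb EY\ge\gamma\,\mathbb E|A|\,\mathbb E|B|$. Two indicators in $Y$ can be positively correlated only if they share a row or a column. Hence

$$\operatorname{Var}Y\le\mathbb E|A|\,\mathbb E|B|\,(1+\mathbb E|A|+\mathbb E|B|)=o((\mathbb EY)^2).$$

So w.h.p. $|A|\ge n/2$, $|B|\ge n/(96L)$ and $Y\ge\gamma|A||B|/2$. Let $N_k=\#\{j\in A:(k,j)\in U\}$. It follows that there is a set $B'\subseteq B$, determined by the direct gains, with $|B'|\ge\gamma|B|/4$ and $N_k\ge\gamma n/8$ for all $k\in B'$.

*Step 2: linearization.* Assume the conclusions of Lemma 3, and use the notation in the proof of Lemma 4 at $p=p^{T-1}$. Put

$$w=w^{T-1},\qquad w'=\frac{d\circ w}{\sum_jd_jw_j},\qquad\xi=Zw+Z^\top w'.$$

The proof of Theorem 1 gives $q_j=w_j(1+O(\zeta))$ and $\|\alpha\|_\infty,\|\alpha'\|_\infty\le\zeta$. By (5), $q'_j=w'_j(1+O(\zeta))$. Also $w'_j=O(L)w_j$. Apply Lemma 3(d) to suitable multiples of $q-w$ and $q'-w'$, and use (4), (6) and (7). We obtain

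$$\sum_kw_k\,|\log r_k^{T-1}-\log M-\xi_k|=O(L\eta\zeta+L^2/n+\zeta^2)=O(\zeta^2).\tag{13}$$

On $A\cup B$ we have $w_k=1/W_{T-1}$. By (2) and Lemma 3(b), $W_{T-1}\le8en\le22n$.

For $k\in B$, the gain $d_k$ is at distance at least $1/(48L)$ from $\rho_{T-2}$ and $\rho_{T-1}$. Thus (9) and (10) give $p_k^T=(d_k/r_k^{T-1})^2\ge1/10$. Define

$$G_k=\log d_k-\tfrac12\log\max\{\mathrm{NET}_k,1/20\}.$$

Success implies $|G_k-\log r_k^{T-1}|\le10\epsilon$ on $B$. By (13), it then implies

$$\sum_{k\in B}|\xi_k-G_k+\log M|\le10\epsilon|B|+O(L^{46}).\tag{14}$$

*Step 3: anticoncentration.* In this step we do not condition on the event of Lemma 3. Condition on direct gains satisfying Step 1 and $W_{T-1}\le22n$, and then on all gains outside $U\cap(B\times A)$. This fixes every $G_k$. It also fixes $(Z^\top w')_k$ for $k\in B$, because $A\cap B=\emptyset$.

For $k\in B'$, the variable $\xi_k$ is therefore a constant plus $\Gamma_k/W_{T-1}$, where the $\Gamma_k$ are independent sums of $N_k$ unit exponentials. By Stirling's formula, the density of $\Gamma_k$ is at most $N_k^{-1/2}$. Hence the density of $\xi_k$ is at most $63\sqrt{n/\gamma}$.

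Form $\lfloor|B'|/2\rfloor$ disjoint pairs in $B'$. Independently for each pair, with probability at least $1/2$, its two values of $\xi_k-G_k$ differ by more than $\delta=\sqrt{\gamma/n}/252$. W.h.p. at least $|B'|/5$ pairs have this property. Each contributes at least $\delta$ to the left side of (14), whatever the value of $M$. That side is thus at least

$$\frac{\gamma^{3/2}|B|}{5040\sqrt n}.$$

But $10\epsilon\le10^{-4}\gamma^{3/2}/\sqrt n$ and $|B|/\sqrt n\ge L^{49}/96$. So (14) fails w.h.p., and the success probability is $o(1)$. ∎

### Proof of Lemma 5

Put $s=\sqrt{1+x}$, $\ell=\lambda(x)=1-s^{-2}$, $z=\log(1+y)$ and $\chi(z)=z/(1-e^{-z})$. After division by $\lambda(y)$, the claim is

$$F(z):=\tfrac{12}5\log(1+\ell se^{z/2})-2\log s-\ell\chi(z)\ge0.$$

With $v=e^{-z}$,

$$\frac{F'(z)}{\ell}=\frac{6/5}{1-s^{-2}+\sqrt v/s}-\frac{1-v-zv}{(1-v)^2}\ge\frac{6/5}{1+v/4}-\Big(1-\frac v2\Big)>0.$$

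Here we used $z\ge(1-v)+(1-v)^2/2$. It therefore suffices to let $z\downarrow0$ and prove

$$H(s):=\tfrac{12}5\log(1+s-1/s)-2\log s-1+s^{-2}\ge0,\qquad s\ge1.$$

We have $H(1)=0$ and

$$H'(s)=(1+s^{-2})\Big(\frac{12/5}{1+s-1/s}-\frac2s\Big),$$

which has the sign of $s^2-5s+5$. The only interior local minimum is at $s_0=(5+\sqrt5)/2$, and $H$ increases beyond it. Finally,

$$H(s_0)=\tfrac{12}5\log\tfrac65+\tfrac25\log s_0+s_0^{-2}-1>0.437+0.514+0.076-1>0.$$

This completes the proof. ∎

### Proof of Theorem 3

Let $\mathcal G$ be the set of integer powers of $1+1/L$ that lie in $[K^{-3},K]$. Then $|\mathcal G|=O(L^2)$. A *configuration* is a nonempty set $S$ of users with labels $(\pi_k,x_k)\in\mathcal G^2$, which stand for a power and a target SINR. Define

$$\lambda_k=\lambda(x_k),\qquad\mu_{kj}=\min\{\lambda_k,\lambda_j\},\qquad\theta_{kj}=\frac{\lambda_kx_k\pi_j}{\mu_{kj}\pi_k}.$$

All sums below run over $S$. By independence,

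$$V=\Big(1-\frac1L\Big)\sum_kd_k+\sum_{k\ne j}\big[\log(1+\theta_{kj})-\theta_{kj}g_{kj}\big]$$

satisfies $\mathbb Ee^V=L^{|S|}$. There are at most $(K|\mathcal G|^2)^s$ configurations of size $s$. By Markov's inequality, the probability that some configuration has $V>|S|(L+6\log L)$ is at most

$$\sum_{s\ge1}(|\mathcal G|^2L^{-5})^s=O(1/L).$$

Assume that none does, and that all $d_k\le3L$. With $L'=L+6\log L+3$, every configuration satisfies

$$\sum_kd_k+\sum_{k\ne j}\big[\log(1+\theta_{kj})-\theta_{kj}g_{kj}\big]\le|S|L'.$$

Since $\theta_{kj}$ depends only on the labels of $k$ and $j$, we may apply this to each subset $\{k\in S:\lambda_k>u\}$ and integrate over $u\in(0,1)$. With $\Lambda=\sum_k\lambda_k$, we obtain

$$\sum_k\lambda_k\Big(d_k-\frac{x_k}{\pi_k}\sum_{j\ne k}g_{kj}\pi_j\Big)+\sum_{k\ne j}\mu_{kj}\log(1+\theta_{kj})\le\Lambda L'.\tag{15}$$

Call the configuration *feasible* if every term of the first sum is nonnegative.

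For a pair with $x_j\le x_k$, we have $\mu_{kj}=\lambda_j$ and $\theta_{kj}\theta_{jk}=x_k^2(1+x_j)/(1+x_k)$. Also

$$(1+\theta_{kj})(1+\theta_{jk})\ge\big(1+\sqrt{\theta_{kj}\theta_{jk}}\big)^2.$$

By Lemma 5, the second sum in (15) is therefore at least

$$\frac56\sum_{k\ne j}\lambda_j\log(1+x_k)\ge\frac56\,\Lambda\Big(\sum_k\log(1+x_k)-\max_k\log(1+x_k)\Big).$$

Thus every feasible configuration satisfies

$$\sum_k\log(1+x_k)\le\tfrac65L'+\max_k\log(1+x_k).\tag{16}$$

Finally, take any $p\in[0,1]^K$ and let $S=\{k:\mathrm{sinr}_k\ge K^{-2}\}$. The other users contribute at most $1/K$ to $R(p)$, so we may assume that $S$ is nonempty. For $k\in S$, the bound $\mathrm{sinr}_k\le3Lp_k/\sigma^2$ gives $p_k\ge2K^{-3}$ and $\mathrm{sinr}_k=O(L)$.

Round $p_k$ down to $\pi_k\in\mathcal G$, and round $\mathrm{sinr}_k/(1+1/L)$ down to $x_k\in\mathcal G$. This configuration is feasible, because

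$$x_k\sum_{j\ne k}g_{kj}\pi_j\le\frac{d_kp_k}{1+1/L}\le d_k\pi_k.$$

By concavity, $\log(1+\mathrm{sinr}_k)\le(1+1/L)^2\log(1+x_k)$. Hence (16) gives $R(p)\le\frac65L+O(\log L)$, simultaneously for all $p$. ∎
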